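# A Short Convergence Proof for the Adaptive Proximal Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adaptive proximal sampler of Yuan et al. (2025), which targets a density proportional to $\exp(-f(x))$ on $\mathbb R^d$ and shrinks its step size whenever a local test fails. Their main theorem says that, in the limit of a vanishing inner-loop error, the step size settles at its smallest feasible value and the samples converge to the target. We give a short, self-contained proof. A single telescoping inequality shows both that every larger step size is abandoned and that the last one produces the target. Beyond Gaussian integrals and elementary measure theory, the argument uses only the Pythagorean identity for conditional expectations.

## 1 INTRODUCTION

The proximal sampler (Lee et al., 2021; Chen et al., 2022) is a Markov chain Monte Carlo method that alternates between adding Gaussian noise to the current point and sampling from the posterior given the noisy point. The variance of the noise is the step size. The posterior draw is made by an inner loop, and the implementation of Fan et al. (2023) is accurate when the step size is small relative to the curvature of $f$. Yuan et al. (2025) remove the need to know this curvature by testing the step size along the run. Their Theorem 4.1 is the convergence guarantee for the resulting method.

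Their proof, the only one we know for this theorem, tracks the distribution of the sample conditioned on each possible step size. It constructs a restricted kernel and its invariant law for each one, and invokes the convergence theorem for general state space Markov chains. It then estimates the mass passing between step sizes and runs an induction with auxiliary processes. A Gaussian concentration inequality is used to bound the number of step sizes. One could instead assemble a proof from general results on recurrence and ergodicity, but the work would then lie in those results. Appendix A.1 discusses their short proofs and the ideas we borrow.

We use the classical view of a Gibbs sampler as a sequence of orthogonal projections (see Diaconis et al., 2010). Discarding the runs that fail the test can only decrease an $L^2$ norm, so the squared distances between successive projections still have a finite sum. Integrating these differences against the **product** of the marginals gives recurrence and convergence together. This note makes two contributions.

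- We obtain both properties of the fixed-step sampler from one inequality (Lemma 3.1). No ergodic theorem, minorization or construction of a limiting density is needed.
- We deduce both conclusions of the theorem of Yuan et al. (2025), in total variation, for every smooth potential and every starting point (Theorem 4.1). No result from their paper is used.

One point about the statement needs care. In Yuan et al. (2025), $\zeta$ denotes the inner-loop error and also sets the threshold of the test. Their proof sends the error to zero while keeping the feasible step sizes and the acceptance regions fixed, and we prove the theorem in that sense. If the threshold is sent to zero as well, the statement is false even for a Gaussian target (Appendix A.3).

Section 2 fixes notation. Section 3 describes the sampler and proves two lemmas, and Section 4 proves the theorem. That proof does not depend on the appendix.

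## 2 PRELIMINARIES

The target is a probability distribution $\pi\propto\exp(-f(x))$ on $\mathbb R^d$.

**Assumption 2.1.** The potential $f$ is $L$-smooth: its gradient is Lipschitz with some constant $L>0$.

For probability measures, $\mathrm{TV}(p,q)=\sup_S|p(S)-q(S)|=\frac12\|p-q\|_{L_1}$. This distance does not increase when the same Markov kernel is applied to both measures. For a step size $\eta>0$, let
$$\pi_\eta^{XY}(x,y)\propto\exp\Big(-f(x)-\frac1{2\eta}\|x-y\|^2\Big).$$
This density is positive everywhere, and its $X$-marginal is $\pi$. We write $\pi_\eta^Y$ for the other marginal. The conditionals are $\pi_\eta^{Y|X}(\cdot|x)=\mathcal N(x,\eta\mathbf I)$ and $\pi_\eta^{X|Y}(\cdot|y)$.

## 3 ADAPTIVE PROXIMAL SAMPLER

### 3.1 Exact proximal sampler revisited

With a fixed step size $\eta$, the exact proximal sampler draws $y_n\sim\mathcal N(x_{n-1},\eta\mathbf I)$ and then $x_n\sim\pi_\eta^{X|Y}(\cdot|y_n)$, for $n\ge1$. The following two facts are classical. The point is that they share one short proof.

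**Lemma 3.1.** *For any law of $x_0$, the exact proximal sampler has the following properties.*

*(a) If a Borel set $B$ has positive Lebesgue measure, then almost surely $y_n\in B$ for some $n$.*

*(b) $\mathrm{TV}(\mathrm{Law}(x_n),\pi)\to0$.*

*Proof.* The law of $y_1$ is a Gaussian convolution, so it has a density $h$ with respect to $\pi_\eta^Y$. We may assume that $h$ is bounded. Indeed, conditioning on $h(y_1)\le C$ makes the density bounded, and changes the law of the whole sequence $y_1,x_1,y_2,\dots$ by at most $\Pr(h(y_1)>C)$ in total variation. This tends to zero as $C\to\infty$.

Let $(X,Y)\sim\pi_\eta^{XY}$. Fix a Borel set $A$ and put $E_n=\{y_1,\dots,y_n\in A\}$. By the two update rules, the measures $\Pr(E_n,\,x_n\in\cdot)$ and $\Pr(E_n,\,y_n\in\cdot)$ have densities $u_n$ and $v_n$ with respect to $\pi$ and $\pi_\eta^Y$, given by
$$v_1=\mathbf 1_Ah,\qquad u_n(X)=\mathbf E[v_n(Y)\mid X],\qquad v_{n+1}(Y)=\mathbf 1_A(Y)\,\mathbf E[u_n(X)\mid Y].$$
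All these functions take values in $[0,\sup h]$. Since conditional expectation is an orthogonal projection,
$$\mathbf E\big[(u_n(X)-v_n(Y))^2\big]=\mathbf E[v_n(Y)^2]-\mathbf E[u_n(X)^2]\le\mathbf E[v_n(Y)^2]-\mathbf E[v_{n+1}(Y)^2].\tag{1}$$
The right side telescopes, so $\sum_n(u_n(X)-v_n(Y))^2<\infty$ almost surely. As $\pi_\eta^{XY}$ has a positive density, $u_n(x)-v_n(y)\to0$ for Lebesgue almost every $(x,y)$. Bounded convergence gives
$$\Delta_n:=\iint|u_n(x)-v_n(y)|\,\pi(\mathrm dx)\,\pi_\eta^Y(\mathrm dy)\longrightarrow0.\tag{2}$$

For (a), take $A=B^c$. Then $v_n$ vanishes on $B$, so
$$\Delta_n\ge\pi_\eta^Y(B)\int u_n\,\mathrm d\pi=\pi_\eta^Y(B)\Pr(E_n).$$
Since $\pi_\eta^Y(B)>0$, we get $\Pr(E_n)\to0$.

For (b), take $A=\mathbb R^d$. Then $\int v_n\,\mathrm d\pi_\eta^Y=1$, and moving the $y$-integral inside the absolute value gives
$$\Delta_n\ge\int|u_n-1|\,\mathrm d\pi=2\,\mathrm{TV}(\mathrm{Law}(x_n),\pi).\qquad\square$$

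### 3.2 Step size selection

Given $\eta$ and $y$, let $x_y$ be a stationary point of $f(x)+\frac1{2\eta}\|x-y\|^2$, chosen by a fixed Borel rule. Define
$$g(x)=f(x)-\langle\nabla f(x_y),x\rangle,\qquad G=g(z)-g(x),\qquad x,z\overset{\text{iid}}{\sim}\mathcal N(x_y,\eta\mathbf I).$$
The test of Yuan et al. (2025) compares $\hat D=\inf\{D>0:\mathbf E\exp(|G|/D)\le2\}$ with a threshold $\tau>0$. As in their theorem, $\hat D$ is computed exactly. By monotone convergence, $\hat D\le\tau$ is equivalent to
$$\mathbf E\exp(|G|/\tau)\le2.\tag{3}$$
When (3) holds, we say that $\eta$ *passes at* $y$.

**Lemma 3.2.** *Under Assumption 2.1, every $\eta\le\tau/(2Ld)$ passes at every $y$.*

*Proof.* The function $g$ is $L$-smooth and $\nabla g(x_y)=0$, so $|g(x)-g(x_y)|\le\frac L2\|x-x_y\|^2$. Hence $|G|\le\frac{L\eta}2W$, where $W$ is chi-squared with $2d$ degrees of freedom. By the moment generating function of $W$ and Bernoulli's inequality,
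$$\mathbf E\exp(|G|/\tau)\le(1-L\eta/\tau)^{-d}\le\big(1-\tfrac1{2d}\big)^{-d}\le2.\qquad\square$$

Algorithm 1 below is Algorithm 3 of Yuan et al. (2025). In it, $\hat\pi_\eta^{X|Y}(\cdot|y)$ denotes the output law of the inner loop.

> **Algorithm 1: Adaptive proximal sampler**
>
> **Input:** a point $(x_0,y_0)$, a step size $\eta_0>0$, a ratio $\alpha\in(0,1)$, a threshold $\tau>0$.
>
> For $k=1,2,\dots$:
> 1. Let $\eta_k$ be the first of $\eta_{k-1},\ \alpha\eta_{k-1},\ \alpha^2\eta_{k-1},\dots$ that passes at $y_{k-1}$.
> 2. Draw $y_k\sim\mathcal N(x_{k-1},\eta_k\mathbf I)$.
> 3. Draw $x_k\sim\hat\pi_{\eta_k}^{X|Y}(\cdot|y_k)$.

Line 1 terminates by Lemma 3.2, and $\eta_1$ is determined by the input. For $i\ge1$, set
$$\eta^i=\alpha^{i-1}\eta_1,\qquad\mathcal A_i=\{y:\eta^i\text{ passes at }y\}.$$
Let $I$ be the least index for which $\mathcal A_I^c$ is Lebesgue null. It is finite by Lemma 3.2.

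Each $y_k$ with $k\ge1$ has a density, so almost surely all of them lie in $\mathcal A_I$. Line 1 therefore never goes below $\eta^I$. Thus, almost surely,
$$(\eta_k)_{k\ge1}\text{ is nonincreasing with values in }\{\eta^1,\dots,\eta^I\}.\tag{4}$$

### 3.3 Accuracy of the inner loop

The convergence proof of Yuan et al. (2025) takes $\hat\pi^{X|Y}_{\eta^i}(\cdot|y)$ to be within $\zeta$ of $\pi^{X|Y}_{\eta^i}(\cdot|y)$ for every $y$. That is the case $R_i=\pi_{\eta^i}^{X|Y}$ of the following assumption.

**Assumption 3.3.** There are Markov kernels $R_i$, not depending on $\zeta$, with $R_i(\cdot|y)=\pi_{\eta^i}^{X|Y}(\cdot|y)$ for $y\in\mathcal A_i$, such that the inner loop with error level $\zeta$ satisfies
$$\mathrm{TV}\big(\hat\pi_{\eta^i}^{X|Y}(\cdot|y),R_i(\cdot|y)\big)\le\zeta\qquad\text{for all }i\text{ and }y.$$

We allow $R_i$ to be arbitrary outside $\mathcal A_i$ because $x_k$ is drawn before $y_k$ has been tested.

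The rest of this subsection checks the assumption for the concrete inner loop, and is not needed in Section 4. *Rejection sampling with cutoff $M$* repeatedly draws $x,z$ as in Section 3.2 and returns $x$ with probability $\min(e^G/M,1)$. Fan et al. (2023) and Yuan et al. (2025) use $M=2$.

**Proposition 3.4.** *If $\tau<1$ and $\eta$ passes at $y$, then the output law of rejection sampling with cutoff $M$ is within $2M^{1-1/\tau}$ of $\pi_\eta^{X|Y}(\cdot|y)$ in total variation.*

*Proof.* See Appendix A.2. $\square$

For the published parameters $M=2$ and $\tau=1/\log_2(6/\zeta)$, with a given $\zeta\in(0,1)$, this bound equals $2\zeta/3$. Assumption 3.3 then holds at that $\zeta$, with $R_i$ equal to the actual output law outside $\mathcal A_i$. With $\tau$ fixed, raising the cutoff at points of $\mathcal A_i$ makes the error as small as desired.

## 4 CONVERGENCE ANALYSIS

Fix the input of Algorithm 1. Let $\mu_I^k$ be the law of $x_k$ conditioned on $\eta_k=\eta^I$.

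**Theorem 4.1** (Convergence of Algorithm 1). *Under Assumptions 2.1 and 3.3, there is a sequence $r_k\to0$, independent of the error level $\zeta$, such that*
$$\mathrm{TV}\big(\mathrm{Law}(\eta_k,x_k),\ \delta_{\eta^I}\otimes\pi\big)\le r_k+k\zeta.\tag{5}$$
*Moreover, with limits of measures taken in total variation,*
$$\lim_{k\to\infty}\lim_{\zeta\to0}\Pr(\eta_k=\eta^I)=1,\qquad\lim_{k\to\infty}\lim_{\zeta\to0}\mu_I^k=\pi\propto\exp(-f(x)).\tag{6}$$

*Proof.* First consider the *ideal* run, which uses the kernels $R_i$ in line 3. Let $r_k$ be the left side of (5) for this run.

The event $\{\eta_m=\eta^i\}$ is decided before $y_m$ is drawn. Conditioned on it, the draws $y_m,x_m,y_{m+1},\dots$ follow the exact proximal sampler with step size $\eta^i$, up to and including the first $y_k\notin\mathcal A_i$. At that point the step size drops.

If $i<I$, then $\mathcal A_i^c$ has positive measure, so the drop occurs almost surely by Lemma 3.1(a). This holds for every $m$. By (4), the step size is therefore eventually $\eta^I$ almost surely, and $\Pr(\eta_m\ne\eta^I)\to0$.

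If $i=I$, then almost surely no drop occurs, and by Lemma 3.1(b) the conditional law of $x_k$ tends to $\pi$. Consequently
$$\limsup_{k\to\infty}r_k\le\Pr(\eta_m\ne\eta^I)\qquad\text{for every }m,$$
and so $r_k\to0$.

Now replace the first $k$ ideal draws in line 3 by the actual ones, one at a time. Each replacement changes the law of $(\eta_k,x_k)$ by at most $\zeta$. The actual and ideal laws are thus within $k\zeta$ of each other, which proves (5).

The same bound shows that, as $\zeta\to0$, both $\Pr(\eta_k=\eta^I)$ and $\mu_I^k$ tend to their values in the ideal run. For $\mu_I^k$ we take $k$ large enough that $r_k<1$, so that the conditioning event has positive ideal probability. Since $r_k\to0$, the ideal values tend to $1$ and $\pi$. This proves (6). $\square$

## 5 CONCLUSIONS

The convergence of the adaptive proximal sampler follows from the telescoping inequality (1). Applied to an acceptance region, it shows that a step size larger than $\eta^I$ cannot persist. Applied to the whole space, it shows that the final step size yields the target. Smoothness is used only to ensure that some step size passes everywhere, and an elementary chi-squared bound suffices for that.

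Like the original theorem, the result is qualitative. The sequence $r_k$ depends on $f$, the kernels $R_i$ and the input, including $\tau$, and we give no rate for it. Neither result covers the variant in which the step size may increase.

## References

Asmussen, S. and Glynn, P. W. A new proof of convergence of MCMC via the ergodic theorem. *Statistics and Probability Letters*, 81:1482–1485, 2011.

Berti, P., Pratelli, L., and Rigo, P. Trivial intersection of σ-fields and Gibbs sampling. *The Annals of Probability*, 36(6):2215–2234, 2008.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. In *Conference on Learning Theory*, pp. 2984–3014. PMLR, 2022.

Diaconis, P., Khare, K., and Saloff-Coste, L. Stochastic alternating projections. *Illinois Journal of Mathematics*, 54(3):963–979, 2010.

Fan, J., Yuan, B., and Chen, Y. Improved dimension dependence of a proximal algorithm for sampling. In *Conference on Learning Theory*, pp. 1473–1521. PMLR, 2023.

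Forré, P. A direct route to Markov chain convergence via asymptotic equivalence with the target. *arXiv preprint arXiv:2608.03353*, 2026.

Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. In *Conference on Learning Theory*, pp. 2993–3050. PMLR, 2021.

Roberts, G. O. and Rosenthal, J. S. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability*, 44(2):458–475, 2007.

Yu, Y. A bit of information theory, and the data augmentation algorithm converges. *arXiv preprint arXiv:0811.0174*, 2008.

Yuan, B., Fan, J., Liang, J., and Chen, Y. Proximal sampler with adaptive step size. In *International Conference on Artificial Intelligence and Statistics*, PMLR 258:1387–1395, 2025.

## A Appendix

### A.1 Related work

The arguments closest to Lemma 3.1 treat Gibbs sampling as alternating projection. Diaconis et al. (2010) derive convergence from the theorems of von Neumann and Burkholder. Berti et al. (2008) characterize ergodicity of the two-component Gibbs sampler by the condition that a function of $X$ can equal a function of $Y$ almost surely only if both are constant. Our passage from (1) to (2) is an approximate form of this condition for positive densities. Yu (2008) gives a short proof of convergence from an initial law of finite relative entropy. It uses entropy decrements to show that the iterates are Cauchy, and then identifies the limit by its conditionals. Inequality (1) is an $L^2$ counterpart of those decrements. In our proof, (2) replaces both the Cauchy argument and the identification of the limit, and the factor $\mathbf 1_A$ makes the same computation yield recurrence.

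For more general kernels, Asmussen & Glynn (2011) prove Harris recurrence from the ergodic theorem. Forré (2026) proves convergence by a Doeblin-type overlap bound and a renormalization argument, and uses Birkhoff's theorem for almost sure statements. The reduction to bounded densities in Lemma 3.1 is a standard device that also appears there.

The principle that an adaptive chain converges if its adaptation stops and each fixed kernel is ergodic is known as finite adaptation (Roberts & Rosenthal, 2007). Section 4 proves the instance we need directly. The regions $\mathcal A_i$ are those of Yuan et al. (2025). The linear accumulation of the inner-loop error is used by them and by Fan et al. (2023). The reduction to $\mathbf E(e^G-M)_+$ in the next proof follows Fan et al. (2023).

### A.2 Proof of Proposition 3.4

Let $\varphi$ be the density of $\mathcal N(x_y,\eta\mathbf I)$. Since $\nabla f(x_y)=(y-x_y)/\eta$, completing the square gives $\pi_\eta^{X|Y}(x|y)\propto e^{-g(x)}\varphi(x)$. By (3) and $\tau<1$, we have $\mathbf Ee^G\le2$. The exact conditional and the output law therefore have densities proportional to
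$$a(x)=\varphi(x)\,\mathbf E[e^G\mid x]\qquad\text{and}\qquad b(x)=\varphi(x)\,\mathbf E[\min(e^G,M)\mid x],$$
respectively. As $b\le a$, both normalized densities are at least $b/\!\int\! a$. Their total variation distance is thus at most
$$1-\frac{\int b}{\int a}=\frac{\mathbf E(e^G-M)_+}{\mathbf Ee^G}.$$
The variable $G$ is symmetric, so $\mathbf Ee^G=\mathbf E\cosh G\ge1$. Also, $(t-M)_+\le M(t/M)^{1/\tau}$ for all $t\ge0$. By (3), the distance is at most
$$M^{1-1/\tau}\,\mathbf Ee^{G/\tau}\le2M^{1-1/\tau}.\qquad\square$$

### A.3 The threshold must stay fixed in the inner limit

Suppose that $\tau=1/\log_2(6/\zeta)$ tends to zero together with $\zeta$. Take $d=1$, $f(x)=x^2/2$, and rejection sampling with cutoff $2$. Then $x_y=y/(1+\eta)$ and $G=\eta(Z_1^2-Z_2^2)/2$ for independent standard normal variables $Z_1,Z_2$. Hence $\hat D=c\eta$ for an absolute constant $c\in(0,\infty)$, whatever the value of $y$. It follows that $I=1$, that $\mu_I^k=\mathrm{Law}(x_k)$, and that $\eta_k=\eta_1\le\tau/c\to0$.

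By the symmetry of $G$, each trial of the inner loop succeeds with probability at least $1/4$. Its output density is therefore at most four times the density of $\mathcal N(x_y,\eta_1)$. So, for each fixed $k$, both $y_k-x_{k-1}$ and $x_k-y_k/(1+\eta_1)$ tend to zero in probability as $\zeta\to0$. By induction on $k$, $x_k\to x_0$ in probability.

Under this reading, $\mu_I^k$ converges weakly to $\delta_{x_0}$ for every $k$, so the iterated limit is not $\pi$. This is why the test is held fixed in (6), as it is in the proof of Yuan et al. (2025).
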